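# Deterministic Proximal Diffusion Guidance Can Require Exponentially Many Solver Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal Diffusion Guidance (ProxDG) steers a diffusion sampler with one call to an optimization solver per step. Its SDE and its ODE are both well-posed at positive noise levels, even under nonconvex constraints. We show that their worst-case simulation costs are exponentially far apart. We take a standard Gaussian prior in $\mathbb R^d$, the exact variance-exploding denoiser, an exact solver, the default annealing schedule, and any fixed positive guidance scale and stopping time. We construct finite constraint sets of radius $\mathrm{poly}(d)$, with a linear cost, on which every randomized algorithm needs $2^{\Omega(d)}$ solver calls to approximate the output distribution of the ODE. For strong enough guidance and a small enough stopping time, the linear cost can be dropped. Conversely, for objectives with polynomially bounded domain and values, $2^{O(d\log d)}$ Euler steps approximate the ODE in Wasserstein distance, and $\mathrm{poly}(d)$ steps approximate the SDE in total variation.

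## 1 Introduction

In motion planning and scientific imaging, generated samples must often obey constraints for which good solvers already exist. ProxDG (Anonymous, 2027) turns such a solver into gradient guidance through the Moreau envelope of the objective. A distinctive feature of the method is that it supports deterministic sampling under nonconvex constraints. Its Theorem 4.3 shows that almost every seed has a unique ODE trajectory and that sampling is invertible.

That guarantee is qualitative. It does not say how many solver calls are needed to follow the ODE, and the source's Theorem 4.4 leaves the integration error unquantified. There is reason to hope for a polynomial bound. For a Gaussian prior, the velocity field is one-sided Lipschitz with a dimension-free constant, the seed is random, and only the distribution of the output matters.

We show that no such bound exists. Working with a standard Gaussian prior on a fixed time window, we make three contributions:

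- **An exponential lower bound for the ODE.** On constraint sets of polynomial radius, reproducing even the sign of one output coordinate can take $2^{\Omega(d)}$ solver calls. The bound covers all algorithms, including adaptive, randomized, and higher-order integrators.
- **A nearly matching upper bound.** For objectives with polynomially bounded domain and values, $2^{O(d\log d)}$ Euler steps suffice in Wasserstein distance. This determines the exponent up to a logarithmic factor.
- **A separation from the SDE.** On the same class, the stochastic sampler can be simulated with polynomially many calls.

## 2 Related Work

The ProxDG ODE belongs to the expansive regime of one-sided Lipschitz flows, where forward trajectories are unique for almost every starting point (Cardaliaguet & Souganidis, 2022; Lions & Seeger, 2024). Quantitative Euler bounds are available for Sobolev fields (Londoño & Olivera, 2019) and for generative flows with Lipschitz fields (Chen et al., 2023; Stéphanovitch, 2026). Neither class allows the jumps created by a nonconvex projection. We know of no earlier exponential lower bound in the expansive regime with a dimension-free one-sided constant and a Gaussian seed.

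Existing lower bounds for diffusion and non-log-concave sampling show that a *target distribution* is hard to reach (Gupta et al., 2024; He & Zhang, 2025; Xun & Price, 2026). They do not distinguish deterministic from stochastic dynamics. Our bound concerns the distribution that the sampler itself defines, and the hardness disappears for its stochastic counterpart.

Our construction borrows several classical ideas. Piecewise-constant vector fields can perform computations from exact initial data (Asarin et al., 1995). An invertible process can store its history in fresh memory (Bennett, 1973). We hide a small bump, as in lower bounds for quadrature (Novak, 1988), and we handle the random seed with the halving algorithm (Littlestone, 1988). The new difficulty is to realize all of this with the nearest-point map of one fixed set.

For SDEs with bounded measurable drift, total variation convergence of Euler schemes is known (Bencheikh & Jourdain, 2022). We give a short proof in our setting to make the dependence on dimension explicit.

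## 3 Background

**The guided dynamics.** Fix $0<\epsilon<T$, a guidance scale $w>0$, and the annealing schedule $\lambda_t=\beta t^2$ with $\beta>0$. Write $\kappa=w/\beta$. All constants, including those in $O(\cdot)$ and $o(\cdot)$, depend only on $(\epsilon,T,w,\beta)$.

The prior is $\mathcal N(0,I_d)$, and the forward process adds noise of variance $t^2$. The seed is $\mathbf x_T\sim\mathcal N(0,(1+t^2)I_d)$ at $t=T$, and the exact denoiser is $\hat{\mathbf x}_0=\mathbf x_t/(1+t^2)$. Let

$$\mathbf p_t\in\operatorname{Prox}_{\lambda_tf}(\hat{\mathbf x}_0):=\arg\min_{\mathbf p}\Big\{f(\mathbf p)+\tfrac1{2\lambda_t}\|\mathbf p-\hat{\mathbf x}_0\|^2\Big\}.$$

The ProxDG ODE (Anonymous, 2027, Eq. 223) runs from $t=T$ down to $t=\epsilon$:

$$\frac{d\mathbf x_t}{dt}=a\mathbf x_t-b\mathbf p_t,\qquad b(t)=\frac{\kappa}{t(1+t^2)},\qquad a(t)=\frac{t+b(t)}{1+t^2}.\tag{1}$$

The ProxDG SDE has twice this drift and the noise term $\sqrt{2t}\,d\overline{\mathbf w}_t$.

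**Objectives and solver calls.** For $R\ge\sqrt d$, let $\mathcal F(d,R)$ consist of the objectives $f=g+\chi_{\mathcal C}$, where $\mathcal C$ is a nonempty compact subset of the ball of radius $R$ about the origin, and $g$ is continuous with $|g|\le R^2$ on $\mathcal C$. Here $\chi_{\mathcal C}$ is $0$ on $\mathcal C$ and $+\infty$ elsewhere. A *solver call* takes any $(\mathbf u,\lambda)$ with $\lambda>0$ and returns $\operatorname{Prox}_{\lambda f}(\mathbf u)$ exactly. All other computation is free.

**Normal form.** Set

$$M(t)=\exp\int_t^Ta,\qquad \theta(t)=\int_t^TMb,\qquad A=(1+t^2)M\ge1,\qquad \mathbf z=M\mathbf x_t,$$

and let $\Theta=\theta(\epsilon)$. Then $\hat{\mathbf x}_0=\mathbf z/A$ and $d\mathbf z/d\theta=\mathbf p_t$. In Filippov's sense, Eq. 1 becomes

$$\dot{\mathbf z}\in\partial\varphi_\theta(\mathbf z),\qquad \varphi_\theta(\mathbf z)=\max_{\mathbf p\in\mathcal C}\Big\{\langle\mathbf p,\mathbf z\rangle-\tfrac A2\|\mathbf p\|^2-A\lambda g(\mathbf p)\Big\},\tag{2}$$

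and $\partial\varphi_\theta(\mathbf z)$ is the convex hull of the proximal set. Solutions exist from every initial time and point. The solution on $[0,\Theta]$ is unique for Lebesgue-almost every seed (Lions & Seeger, 2024, Section 4; Anonymous, 2027, Theorem F.3). For $f\in\mathcal F(d,R)$,

$$\varphi_\theta\text{ is convex and }R\text{-Lipschitz},\qquad \sup_{\mathbf z}|\varphi_\theta-\varphi_{\theta'}|\le CR^2|\theta-\theta'|.\tag{3}$$

The same substitution with $(2a,2b)$ in place of $(a,b)$ turns the SDE into

$$d\mathbf z=\nabla\varphi_\theta(\mathbf z)\,d\theta+\varsigma(\theta)\,d\mathbf w_\theta,\tag{4}$$

where $\varsigma$ is bounded between positive constants and Eq. 3 still holds.

## 4 The Cost of Integrating Proximal Guidance

### 4.1 An Exponential Lower Bound

**Theorem 4.1.** *In the setting of Section 3, there are constants $c,C>0$ such that the following holds for all large $d$, with $R=Cd^{17}$. There is a family $f_{i,\sigma}=g+\chi_{\mathcal C_{i,\sigma}}\in\mathcal F(d,R)$, indexed by an integer $i$ and a sign $\sigma$, with finite sets $\mathcal C_{i,\sigma}$ and one linear function $g$, such that:*

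*(a) Under $f_{i,\sigma}$, the ODE output satisfies $\sigma(\mathbf x_\epsilon)_d\ge cR$ with probability at least $1-e^{-d}$.*

*(b) For every randomized algorithm making at most $2^{d/16}$ solver calls, there is an $f_{i,\sigma}$ on which its output $\widehat{\mathbf x}$ satisfies $\mathbb P(\sigma\widehat{\mathbf x}_d>0)\le\frac12+o(1)$. Consequently,*

$$\mathrm{TV}(\widehat{\mathbf x},\mathbf x_\epsilon)\ge\tfrac12-o(1),\qquad W_1(\widehat{\mathbf x},\mathbf x_\epsilon)\ge cR/3.$$

*(c) If $w\ge2\beta$ and $\epsilon$ is small enough in terms of $(T,w,\beta)$, then one can take $g=0$. In that case, (a) and (b) also hold after the final projection of $\mathbf x_\epsilon$ onto $\mathcal C_{i,\sigma}$.*

The error in (b) has the order of the radius of the constraint set. Yet the denoiser is linear and $1$-Lipschitz, and the inversion map is Lipschitz with the dimension-free constant $M(\epsilon)$. The sets $\mathcal C_{i,+}$ and $\mathcal C_{i,-}$ that we construct are within Hausdorff distance $2^{-d/8}$ of each other, although their output laws are almost disjoint.

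**The construction.** We hide $\sigma$ in an exponentially small displacement at one of exponentially many positions, which we call the *needle*. A solver call inspects at most four positions. The ODE sweeps past all of them, so one *probe* coordinate receives a tiny kick. This kick is far smaller than the randomness of the seed, and the task is to extract it.

The trajectory repeats a stage $d-4$ times. It shifts the probe, sweeps past the needle, branches on the sign of the probe, and writes that sign into a fresh *memory* coordinate. The stored signs determine the next shift. We choose the shifts so that each branching eliminates half of the hypotheses compatible with one value of $\sigma$. At the end, the memory determines $\sigma$.

The probe and the memory have separate clock coordinates. Given the stored signs, the probe therefore depends on only two coordinates of the seed, which keeps the number of hypotheses small enough. Appendix A gives the proof.

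### 4.2 A Nearly Matching Upper Bound

**Theorem 4.2.** *Let $f\in\mathcal F(d,R)$. Apply $n$ equal Euler steps to Eq. 2, using one proximal point per step, and let $\mathbf x^{(n)}$ be the result in the original coordinates. For the same Gaussian seed,*

$$\mathbb E\|\mathbf x^{(n)}-\mathbf x_\epsilon\|\le\big(CR/\sqrt d\big)^d\,R\,n^{-1/2}.$$

For $R=\mathrm{poly}(d)$, unit error thus needs at most $2^{O(d\log d)}$ calls. The proof, in Appendix B, uses a volume bound on how much an expansive map can stretch a typical small ball.

### 4.3 Stochastic Sampling

**Theorem 4.3.** *Let $f\in\mathcal F(d,R)$. Apply $n$ equal Euler–Maruyama steps to Eq. 4, with exact Gaussian increments. The output is within total variation distance $CR^2n^{-1/8}$ of the SDE output.*

In particular, polynomially many calls simulate the SDE on the instances of Theorem 4.1. Appendix C gives the proof.

## 5 Limitations and Future Work

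The lower bound is a worst-case oracle bound. Our sets have exponentially many points, and we have not optimized the radius $d^{17}$. The bound concerns the law of the ODE, which can differ from the target posterior. It does not assess the quality of samples from a coarse discretization. Finally, a factor of $\log d$ remains between the exponents in Theorems 4.1 and 4.2.

## A The Lower Bound

### A.1 A Clock from the Noise Schedule

**Lemma A.1.** *There are constants $\upsilon,\ell\in\mathbb R$ and $\theta_0\in(0,\Theta)$ such that*

$$H(\theta):=\upsilon\,\frac{\theta-A}{A}-\ell\lambda$$

*satisfies $H<0$ on $[0,\theta_0)$, $H(\theta_0)=0$, and $H'(\theta_0)=1$. If $\kappa\ge2$ and $\epsilon$ is small enough, one can take $\ell=0$ and $\upsilon>0$, with $H>0$ on $(\theta_0,\Theta]$.*

*Proof.* The definitions give $dA/dt=(t-b)M$ and $d(\theta-A)/dt=-tM$.

**General case.** The function $\psi=(\theta-A)/(A\lambda)$ is real analytic on $[0,\Theta]$. If it were constant, its value at $t=T$ would give $\theta-A=-t^2A/T^2$. Differentiating in $t$ would then yield $T^2=2+3t^2-\kappa/(1+t^2)$, which is impossible because the right-hand side is strictly increasing. So $\psi'$ has no zero on some interval $(0,\theta_0]$ with $\theta_0<\Theta$. Take $\upsilon=1/(\lambda\psi')(\theta_0)$ and $\ell=\upsilon\psi(\theta_0)$, so that $H=\upsilon\lambda(\psi-\psi(\theta_0))$.

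**Strong guidance.** Since $a\ge\kappa/t-2\kappa t$, we have $M(t)\ge e^{-\kappa T^2}(T/t)^\kappa$. For $\kappa\ge2$, the quantity

$$\theta-A=-(1+T^2)+\int_t^TsM(s)\,ds$$

therefore increases to $+\infty$ as $t\downarrow0$. For small $\epsilon$, it has a simple zero $\theta_0\in(0,\Theta)$. Take $\ell=0$ and normalize $\upsilon$. □

Fix a closed interval $I\subset(\theta_0,\Theta]$ of positive length and a constant $c_0>0$ with $H\ge2c_0$ on $I$. In the strong guidance case, choose $I$ to contain $\Theta$.

### A.2 Setup

**Parameters.** Throughout this appendix, $d$ is large and

$$k=d-4,\quad N=\lfloor2^{d/15}\rfloor,\quad\Delta=d^{-4},\quad q=d^9,\quad Q=d^{12},\quad L=d^{13},\quad V=L/\Delta=d^{17},\quad G=c_0V.$$

Write $\mathbf y=(u,x,v,\mathbf r,y_d)\in\mathbb R^d$ with $\mathbf r\in\mathbb R^k$. The block $(u,x)$ is the probe, the block $(v,\mathbf r)$ is the memory, and $u,v$ are their clock coordinates. Let $\mathbf e=\mathbf e_u+\mathbf e_v$.

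We take $g(\mathbf p)=V\ell\langle\mathbf e,\mathbf p\rangle$ and $\mathcal C=V\upsilon\mathbf e+K$ for a finite set $K$. Then $\operatorname{Prox}_{\lambda f}(\mathbf u)$ is the set of points of $\mathcal C$ nearest to $\mathbf u-\lambda V\ell\mathbf e$. Put $\mathbf y=\mathbf z-V\upsilon\theta\mathbf e$ and $\omega=H/\Delta$. Eq. 2 becomes

$$\dot{\mathbf y}\in\operatorname{conv}\arg\max_{\mathbf c\in K}S(\mathbf c),\qquad S(\mathbf c):=\langle\mathbf c,\mathbf y/A+L\omega\mathbf e\rangle-\tfrac12\|\mathbf c\|^2,\tag{5}$$

with $\mathbf y(0)=\mathbf x_T$. The score $S$ is additive over coordinates, and its maximizers are the points nearest to $\mathbf y/A+L\omega\mathbf e$.

**Tracks.** A *needle* is a pair $(i,\sigma)\in\{1,\dots,N-1\}\times\{\pm1\}$. A *history* is a vector $h\in\{\pm1\}^k$. Lemma A.3 will choose shifts $s_j\in[-6q,6q]$ and orientations $\iota_j\in\{\pm1\}$ that depend only on $h_1,\dots,h_{j-1}$, together with a decoder $D(h)\in\{\pm1\}$. None of these depends on the needle.

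Let $\mu_j=8(j-1)$. The *probe track* of $h$ is a list of points $(L\alpha,c_x)$. It starts at $(0,0)$, and for each stage $j=1,\dots,k$ it continues as follows.

| Points | Clock value $\alpha$ | $c_x$ |
|---|---|---|
| shift | $\mu_j+1$ | $s_j$ |
| scan, $i'=0,\dots,N$ | $\mu_j+2+i'/N$ | $\sigma\iota_jN^{-2}$ if $i'=i$, otherwise $0$ |
| cut | $\mu_j+4$ | $h_jq$ |

The *memory track* of $h$ lists the points $(L\gamma,\mathbf c_r)$ with $\gamma=8j$ and $\mathbf c_r=Q(h_1,\dots,h_j,0,\dots,0)$, for $j=0,\dots,k$.

**The set.** The *branch* $K(h)$ consists of all $(L\alpha,c_x,L\gamma,\mathbf c_r,0)$ formed from one point of each track with $|\alpha-\gamma|\le4$. The *exit point* of $h$ is $(0,0,G,Qh,D(h)G)$. The set $K=K_{i,\sigma}$ is the union of all branches and all exit points. The resulting objective belongs to $\mathcal F(d,CV)$.

### A.3 Motion Along a Track

We first study each track in isolation. Let $\theta_1$ be the first time at which $\omega=8k$. By Lemma A.1, $\theta_1-\theta_0=O(d^{-3})$, and on $[\theta_0,\theta_1]$,

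$$\omega=(\theta-\theta_0)/\Delta+O(d^{-2}),\qquad \omega'=(1+o(1))/\Delta.\tag{6}$$

Let $\mathbf c^0=0,\mathbf c^1,\dots$ be either track, with clock values $\tau_0<\tau_1<\cdots$. Restrict $S$ and $\mathbf y$ to its block and define

$$E_m(\theta,\mathbf y)=\frac{S(\mathbf c^{m+1})-S(\mathbf c^m)}{L^2(\tau_{m+1}-\tau_m)}.$$

The *run* of the track starts at the seed with $m=0$. It moves with velocity $\mathbf c^m$ until $E_m=0$ and then switches to $\mathbf c^{m+1}$. After the last switch, it keeps the last velocity.

**Lemma A.2.** *For any history, needle, shifts in $[-6q,6q]$, orientations, and seed with coordinates in $[-d,d]$, the run on $[0,\theta_1]$ satisfies the following.*

1. *Its current velocity maximizes $S$ over the track.*
2. *The switch from $\mathbf c^m$ occurs at $\omega=(\tau_m+\tau_{m+1})/2+O(d^{-2})$. Consecutive switches are at least $\Delta/(4N)$ apart in time.*
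3. *Write the $m$-th piece as $\mathbf y^m+(\theta-\theta_0)\mathbf c^m$. Then $\mathbf y^m$ is $2$-Lipschitz in the seed and continuous in the shifts.*

*Proof.* **Step 1: Size of the state.** The run stays at the seed until $\theta_0$, because $E_0<0$ while $\omega\le0$ by Eq. 8 below. It then moves for a time $O(d^{-3})$, so

$$|u|,|v|=O(Ld^{-2}),\qquad|x|\le q,\qquad\|\mathbf r\|_\infty\le Q.\tag{7}$$

The same bounds hold when any affine piece is extended to all of $[\theta_0,\theta_1]$.

**Step 2: Order of the switches.** At most one non-clock coordinate changes from $\mathbf c^m$ to $\mathbf c^{m+1}$. Denote its two values by $c,c'$, the corresponding coordinate of $\mathbf y$ by $y_*$, and the clock coordinate by $y_{\rm clk}$. Then

$$E_m=\omega-\frac{\tau_m+\tau_{m+1}}2+\frac{y_{\rm clk}}{AL}+\frac{(c'-c)\big(y_*/A-(c+c')/2\big)}{L^2(\tau_{m+1}-\tau_m)}.\tag{8}$$

For a step inside a scan, the clock gap is $1/N$ and the last term is $O(q/(NL^2))=o(1/N)$. For every other step, the gap is at least $1$ and the last term is $O(Q^2/L^2)=O(d^{-2})$. Hence, under Eq. 7,

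$$E_{m-1}-E_m\ge1/(2N).\tag{9}$$

Also $\|\mathbf c^{m+1}-\mathbf c^m\|\le2L(\tau_{m+1}-\tau_m)$, so $E_m$ is $(2/L)$-Lipschitz in $\mathbf y$. All velocities have norm $O(dL)$. By Eqs. 6 and 8, every $E_m$ therefore increases at rate $(1+o(1))/\Delta$ along every extended piece.

While the velocity is $\mathbf c^m$, it follows that $E_{m-1}\ge0\ge E_m$, omitting undefined terms at the ends of the track. Together with Eq. 9, this proves Part 1. Eqs. 8 and 9 and the rate of increase prove Part 2.

**Step 3: Dependence on the seed.** The switching time $\theta^m$ is the unique zero of $E_m$ on the extended $m$-th piece. By Step 2, it is continuous in the shifts and $(4\Delta/L)$-Lipschitz in $\mathbf y^m$. Moreover,

$$\mathbf y^{m+1}=\mathbf y^m-(\theta^m-\theta_0)(\mathbf c^{m+1}-\mathbf c^m).$$

Each switch thus multiplies distances by at most $1+8\Delta(\tau_{m+1}-\tau_m)$. The product of these factors is at most $e^{64k\Delta}\le2$. □

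Let $Y_j$ and $X_j$ be the values of $x$ when the probe run enters and leaves the $j$-th scan. They depend on $h$ only through $h_1,\dots,h_{j-1}$, and $Y_j$ does not depend on $\iota_j$. During a scan, $x$ moves only at the needle. Hence

$$\eta:=\frac{\Delta}{4N^3}\ \le\ \sigma\iota_j(X_j-Y_j)\ \le\ 1.\tag{10}$$

The last scan point has $c_x=0$, so $X_j$ is $2$-Lipschitz in the probe seed by Part 3.

### A.4 Decoding the Needle

A history is *consistent* with a probe seed and a needle if $h_jX_j\ge0$ for every $j$. A consistent history always exists, since its entries can be chosen in order.

**Lemma A.3.** *The shifts, orientations, and decoder can be chosen so that $D(h)=\sigma$ whenever $h$ is consistent with a probe seed in $[-d,d]^2$ and a needle $(i,\sigma)$.*

*Proof.* **Step 1: Hypotheses.** Fix an $\eta/4$-net of $[-d,d]^2$ with $O(d^2/\eta^2)$ points. For each $\sigma$, let $\Omega_\sigma$ contain all triples (net point, $i$, $\sigma$). Initially,

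$$|\Omega_+|\,|\Omega_-|=O(d^{20}N^{14})<2^k.\tag{11}$$

We proceed down the tree of history prefixes. On appending $h_j$, we delete every hypothesis whose run has $h_jX_j\le-\eta$.

We maintain the following invariant. Over all seeds in the square and all needles, the values of $Y_j$ lie in an interval that contains $0$ and has length at most $2d+Cjq\Delta d^{-2}=o(q\Delta)$.

**Step 2: The shift.** Fix $h_1,\dots,h_{j-1}$. Lemma A.2 and Eqs. 6 and 10 give

$$Y_1=x(0)+s_1\Delta+O(q\Delta d^{-2}),\qquad Y_j=Y_{j-1}+3\Delta(h_{j-1}q+s_j)+O(q\Delta d^{-2})\quad(j\ge2).$$

The length bound in the invariant follows for any $s_j\in[-6q,6q]$. Furthermore, all values of $Y_j$ are positive for $s_j=6q$ and negative for $s_j=-6q$.

Suppose both $\Omega_\pm$ are nonempty, and let $\mathrm{med}_\pm$ be the lower median of $Y_j$ over $\Omega_\pm$. These medians are continuous in $s_j$. By the intermediate value theorem, we can choose $s_j$ with $\mathrm{med}_++\mathrm{med}_-=0$. Choose $\iota_j$ with $\iota_j\mathrm{med}_+\ge0$.

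If either set is empty, choose $s_j$ so that $Y_j=0$ for one fixed seed and needle, and set $\iota_j=1$. In both cases the range of $Y_j$ straddles $0$, so the invariant holds.

**Step 3: Halving.** Suppose again that both sets are nonempty. At least half of $\Omega_+$ has $\iota_jY_j\ge0$, and hence $\iota_jX_j\ge\eta$ by Eq. 10. Likewise, at least half of $\Omega_-$ has $\iota_jX_j\le-\eta$. The outcome $h_j=\iota_j$ deletes the second group, and the outcome $h_j=-\iota_j$ deletes the first. Either outcome at least halves $|\Omega_+||\Omega_-|$.

By Eq. 11, at most one set is nonempty after $k$ stages. Let $D(h)$ be its sign, with $D(h)=1$ if both are empty.

**Step 4: Correctness.** Let $h$ be consistent with a seed and a needle $(i,\sigma)$. The hypothesis with the same needle and the nearest net point has $h_jX_j\ge-\eta/2$ for every $j$. It is never deleted, so $D(h)=\sigma$. □

### A.5 The Sampler Follows the Tracks

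**Lemma A.4.** *For every seed in $[-d,d]^d$, Eq. 5 with $K=K_{i,\sigma}$ has a solution with $\sigma y_d(\Theta)\ge G|I|-d$.*

*Proof.* Choose a consistent history $h$, so that $D(h)=\sigma$. On $[0,\theta_1]$, let $\mathbf y$ consist of the two runs for $h$, with $y_d$ constant. We show that its velocity $\mathbf c$ maximizes $S$ over all of $K$. Note that $h_lr_l\ge-d$ for every $l$ along this path.

**Step 1: The correct branch.** By Lemma A.2, the memory leaves $\gamma=\mu_j$ at $\omega=\mu_j+4+o(1)$. The probe is at the cut $\alpha=\mu_j+4$ from $\omega=\mu_j+3.5+o(1)$ until $\omega=\mu_j+6.5+o(1)$. Therefore $|\alpha-\gamma|\le4$ at all times. So $\mathbf c\in K(h)$, and $\mathbf c$ maximizes $S$ over $K(h)$.

**Step 2: Locating a maximizer.** Since $\omega\le8k$, every exit point has score at most $-G^2+o(V^2)<0=S(0)$. No exit point is a maximizer.

By Eq. 7 and $dQ^2=o(L^2)$, the squared distance from $\mathbf y/A+L\omega\mathbf e$ to any other point of $K$ is

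$$L^2\big[(\omega_u-\alpha)^2+(\omega_v-\gamma)^2+o(1)\big],$$

where $\omega_u=\omega+u/(AL)$ and $\omega_v=\omega+v/(AL)$ are both $\omega+o(1)$. The clock values nearest to $\omega_u$ and $\omega_v$ satisfy $|\alpha-\gamma|\le4$, as in Step 1. Hence any maximizer minimizes each of the two squares up to $o(1)$.

**Step 3: Other branches.** Suppose a maximizer $\mathbf c'$ lies in $K(h')\setminus K(h)$ and has clock values $(\alpha,\gamma)$. Let $\mathbf c''\in K(h)$ have the same clock values. It suffices to show

$$\Gamma:=A\big(S(\mathbf c'')-S(\mathbf c')\big)\ge0.$$

Let $j$ be the first index with $h'_j\ne h_j$. The two branches agree at all points with $\alpha<\mu_j+4$. So $\alpha\ge\mu_j+4$, and Step 2 gives $\omega\ge\mu_j+3.5-o(1)$.

*Case 1: $\gamma\le\mu_j$.* Then $(\alpha,\gamma)=(\mu_j+4,\mu_j)$ and $\omega\le\mu_j+4+o(1)$. The probe has passed the needle and has not left the cut, so $h_jx\ge h_jX_j\ge0$. Thus $\Gamma=2qh_jx\ge0$.

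*Case 2: $\gamma\ge\mu_j+8$ and $\omega<\mu_j+5$.* Step 2 gives $(\alpha,\gamma)=(\mu_j+4,\mu_j+8)$ and $\omega\ge\mu_j+4-o(1)$. The probe has been at the cut for a time at least $\Delta/3$. Therefore

$$\Gamma=2qh_jx+2Qh_jr_j\ge\tfrac23q^2\Delta-2Qd=\tfrac23d^{14}-2d^{13}>0.$$

*Case 3: $\gamma\ge\mu_j+8$ and $\omega\ge\mu_j+5$.* Now $h_jr_j\ge Q\Delta/2$. The memory parts of $\mathbf c'$ and $\mathbf c''$ have equal norms, and their probe scores differ by $O(q^2)$. Therefore

$$\Gamma\ge Q^2\Delta-2kQd-O(q^2)=d^{20}-O(d^{18})>0.$$

So $\mathbf y$ solves Eq. 5 on $[0,\theta_1]$.

**Step 4: The memory persists.** Continue $\mathbf y$ by any solution on $[\theta_1,\Theta]$. Throughout, $|x|=O(q)$, $v\ge-d$, and $\|\mathbf y\|=O(V)$. At time $\theta_1$,

$$h_lr_l>Q\Delta/4\ \text{ for all }l,\qquad\sigma y_d>-2d.\tag{12}$$

Suppose Eq. 12 holds, and let $\mathbf c'\in K$ have a memory coordinate equal to $-Qh_l$. Compare it with the point of $K(h)$ that has the same clock values, or with the exit point of $h$ if $\mathbf c'$ is an exit point. The gain in $AS$ is at least

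$$Q^2\Delta/2-O(q^2)-4Gd=d^{20}/2-O(d^{18})>0.$$

So $\mathbf c'$ is not a maximizer. In particular, the only exit point that can be a maximizer is that of $h$. Hence every $h_lr_l$ and $\sigma y_d$ is nondecreasing while Eq. 12 holds. It follows that Eq. 12 holds until $\Theta$.

**Step 5: The exit.** For large $d$, the interval $I$ lies after $\theta_1$. On $I$ we have $L\omega=VH\ge2G$, so the exit point of $h$ has score at least $G^2-o(V^2)$. Every branch point has norm $O(dL)$ and score $O(dLV)=o(V^2)$. Thus the exit point of $h$ is the unique maximizer on $I$, and $\dot y_d=\sigma G$ there. □

### A.6 Hiding the Needle

Let $K_0$ be the set with the same shifts and decoder but with no scan point displaced.

**Lemma A.5.** *For every query point, there are at most four indices $i$ for which the set of nearest points in $K_{i,+}$ or $K_{i,-}$ differs from that in $K_0$.*

*Proof.* Let $(L\alpha^*,\xi)$ be the probe block of the query. Suppose a scan point with index $i$ in stage $j$ is nearest in $K_0$ or in $K_{i,\sigma}$. Put $\rho=|\alpha^*-(\mu_j+2+i/N)|$.

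Compare this point with the adjacent scan point on the side of $\alpha^*$, keeping the memory block fixed. This gives

$$\rho\le\frac1{2N}+\frac{|\xi|}{NL^2}.\tag{13}$$

Both cut points of stage $j$ also occur with this memory block. Comparing with the one whose sign matches $\xi$ gives

$$2(q-1)|\xi|\le q^2+4L^2\rho+4L^2\le q^2+6L^2+4|\xi|.$$

So $|\xi|\le L^2$, and Eq. 13 yields $\rho\le3/(2N)$. At most four indices satisfy this inequality. For every other index, the nearest points of both sets lie in their common part, so they coincide. □

### A.7 Proof of Theorem 4.1

**Part (a).** The seed lies in $[-d,d]^d$ with probability at least $1-e^{-d}$, and its solution is almost surely unique. Since $(\mathbf x_\epsilon)_d=y_d(\Theta)/M(\epsilon)$, Lemma A.4 proves the claim.

**Part (b).** Each solver call is a nearest-point query to $K$ after a known translation. Draw $(i,\sigma)$ uniformly, and run the algorithm on $K_0$ and on $K_{i,\sigma}$ with the same randomness and a budget of $n\le2^{d/16}$ calls. The execution on $K_0$ is independent of $(i,\sigma)$. By Lemma A.5, the two executions agree except with probability $4n/(N-1)=o(1)$.

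Hence $\mathbb P(\sigma\widehat{\mathbf x}_d>0)\le\frac12+o(1)$ on average over the needle, and therefore for some needle. For that needle, (a) shows that every coupling has $\sigma\widehat{\mathbf x}_d\le0$ and $\sigma(\mathbf x_\epsilon)_d\ge cR$ with probability at least $\frac12-o(1)$. Both distance bounds follow.

**Part (c).** Lemma A.1 gives $\ell=0$, so $g=0$. Projecting $\mathbf x_\epsilon$ onto $\mathcal C$ amounts to maximizing the score in Eq. 5 with $\mathbf y/A$ replaced by $\mathbf y/M(\epsilon)$, and with $L\omega$ replaced by

$$V\upsilon\big(\Theta/M(\epsilon)-1\big)\ge VH(\Theta)\ge2G.$$

The comparisons in Steps 4 and 5 of Lemma A.4 apply unchanged. The projection is therefore the translated exit point, whose last coordinate is $\sigma G$. This gives (a) for the projected sample, and (b) follows as before. □

## B Euler Integration of the ODE

*Proof of Theorem 4.2.* **Step 1: A smooth comparison flow.** By Eq. 3, both the exact path and the piecewise linear Euler path satisfy, for almost every $\theta$,

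$$\varphi_\theta(\mathbf y)\ge\varphi_\theta(\mathbf z)+\langle\dot{\mathbf z},\mathbf y-\mathbf z\rangle-CR^2/n\qquad\text{for all }\mathbf y.\tag{14}$$

Let $\tilde\varphi_\theta$ be a spatial mollification of $\varphi_\theta$ at radius $R/n$. It is convex and within $R^2/n$ of $\varphi_\theta$. Its gradient is globally Lipschitz, monotone, and bounded by $R$. Hence the flow $\Phi$ of $\nabla\tilde\varphi_\theta$ over $[0,\Theta]$ is a homeomorphism of $\mathbb R^d$. Its inverse is $1$-Lipschitz, and it moves each point by at most $R\Theta$.

Let $\mathbf z$ be either of the two paths, and let $\tilde{\mathbf z}$ be the smooth trajectory with the same endpoint. Eq. 14 and convexity of $\tilde\varphi_\theta$ give

$$\frac d{d\theta}\|\mathbf z-\tilde{\mathbf z}\|^2\ge-CR^2/n.$$

Thus $\|\mathbf z(0)-\tilde{\mathbf z}(0)\|\le\rho:=CR/\sqrt n$. Both endpoints lie in $U:=\Phi(B(\mathbf x_T,\rho))$, where $B$ denotes a closed ball.

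**Step 2: Diameter from volume.** Let $v_d$ be the volume of the unit ball in $\mathbb R^d$. The set $U$ is connected, so it meets every hyperplane that crosses a diameter of $U$ orthogonally. Its $\rho$-neighborhood therefore has volume at least $v_{d-1}\rho^{d-1}\operatorname{diam}U$. Since $\Phi^{-1}$ is $1$-Lipschitz, this neighborhood lies in $\Phi(B(\mathbf x_T,2\rho))$.

Let $\nu$ be the density of the seed, and put $R'=R\Theta+2\rho\le CR$. By Fubini's theorem,

$$v_{d-1}\rho^{d-1}\,\mathbb E\operatorname{diam}U\le\int\mathbb P\big(\|\mathbf x_T-\Phi^{-1}\mathbf y\|\le2\rho\big)\,d\mathbf y\le v_d(2\rho)^d\int\sup_{B(\mathbf y,R')}\nu\;d\mathbf y.$$

**Step 3: The Gaussian integral.** Set $s=R'^2/((1+T^2)d)$. Every $\mathbf a\in B(\mathbf y,R')$ satisfies $\|\mathbf a\|^2\ge\|\mathbf y\|^2/(1+s)-R'^2/s$. The last integral is thus at most $(e(1+s))^{d/2}\le(CR/\sqrt d)^d$. Finally, $v_d\le2v_{d-1}$, and the error in the original coordinates is at most $\operatorname{diam}U$. □

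## C Euler–Maruyama Integration of the SDE

The next lemma is a Gaussian form of a known stability estimate for gradients of convex functions (Chazal et al., 2010; Delalande & Mérigot, 2023).

**Lemma C.1.** *Let $\varphi,\psi$ be convex and $R$-Lipschitz on $\mathbb R^d$ with $|\varphi-\psi|\le\zeta$. If $\mathbf Z\sim\mathcal N(\mathbf m,s^2I_d)$, then*

$$\mathbb E\|\nabla\varphi(\mathbf Z)-\nabla\psi(\mathbf Z)\|^2\le4\zeta R\sqrt d/s.$$

*Proof.* By mollification and dominated convergence, we may assume that both functions are smooth. Gaussian integration by parts gives

$$\mathbb E\operatorname{tr}\nabla^2\varphi=s^{-2}\,\mathbb E\langle\nabla\varphi,\mathbf Z-\mathbf m\rangle\le R\sqrt d/s,$$

and the same bound holds for $\psi$. For $F=\varphi-\psi$, it also gives

$$\mathbb E\|\nabla F\|^2=s^{-2}\,\mathbb E\big[F\langle\nabla F,\mathbf Z-\mathbf m\rangle\big]-\mathbb E\big[F\operatorname{tr}\nabla^2F\big].$$

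By convexity, $|\operatorname{tr}\nabla^2F|\le\operatorname{tr}\nabla^2\varphi+\operatorname{tr}\nabla^2\psi$. Each of the two terms is therefore at most $2\zeta R\sqrt d/s$ in absolute value. □

*Proof of Theorem 4.3.* Let $\bar\theta$ be the last grid time before $\theta$. Interpolate the scheme by $d\mathbf z_\theta=\nabla\varphi_{\bar\theta}(\mathbf z_{\bar\theta})\,d\theta+\varsigma\,d\mathbf w_\theta$. Its iterates have densities, so each solver call almost surely returns this gradient. Both drifts are bounded, and Girsanov's theorem gives

$$\mathrm{KL}(\text{scheme}\,\|\,\text{SDE})\le C\int_0^\Theta\mathbb E\|\nabla\varphi_\theta(\mathbf z_\theta)-\nabla\varphi_{\bar\theta}(\mathbf z_{\bar\theta})\|^2\,d\theta,\tag{15}$$

with the expectation taken under the scheme.

Put $\delta=n^{-1/2}$. Times with $\bar\theta<\delta$ contribute at most $CR^2\delta$. For any other time, condition on the path up to $\bar\theta-\delta$ and remove the drift on $[\bar\theta-\delta,\theta]$. By Girsanov's theorem and Pinsker's inequality, this changes the law by at most $CR\sqrt\delta$ in total variation. It thus changes the expectation in Eq. 15 by at most $CR^3\sqrt\delta$.

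Without the drift, $\mathbf z_{\bar\theta}$ is an isotropic Gaussian with variance at least $c\delta$. The increment $\boldsymbol\xi=\mathbf z_\theta-\mathbf z_{\bar\theta}$ is independent of it and satisfies $\mathbb E\|\boldsymbol\xi\|\le C\sqrt{d/n}$. Given $\boldsymbol\xi$, apply Lemma C.1 to $\varphi_{\bar\theta}$ and $\varphi_\theta(\cdot+\boldsymbol\xi)$, with $\zeta=R\|\boldsymbol\xi\|+CR^2/n$. Since $d\le R^2$, the expectation is at most $CR^4(n\delta)^{-1/2}$.

The right-hand side of Eq. 15 is therefore at most $CR^4n^{-1/4}$. Pinsker's inequality completes the proof. □
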